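\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\texttt{cost}}
\newcommand{\score}{\texttt{score}}
\newcommand{\ascore}{\texttt{ascore}}
\newcommand{\nscore}{\texttt{nscore}}
\newcommand{\children}{\texttt{children}}
\newcommand{\actions}{\texttt{actions}}
\newcommand{\fathom}{\texttt{fathom}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pdim}{Pdim}

\title{Optimal Sample Complexity Bounds for Branch-and-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

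\begin{document}
\maketitle

\begin{abstract}
Integer programming solvers use scoring rules to decide which node to explore, how to branch, and which cuts to add. The weights in these rules can be learned from a training set of integer programs, and we determine how large that set must be. Consider search trees of depth $\Delta$ with at most $k$ children and $b$ available actions per node. For path-wise rules with one action parameter and one node-selection parameter, Balcan, Prasad, Sandholm, and Vitercik bounded the pseudo-dimension by $O(\Delta^2\log k+\Delta\log b)$. For larger combinations of rules, the known bounds grow with the size of the tree, which can be exponential in $\Delta$. We prove that with $p$ action parameters and $q$ node-selection parameters, the worst-case pseudo-dimension is
\[
(1\pm o(1))\bigl(p\Delta\log_2(kb)+2q\Delta\log_2k\bigr)\qquad\text{as }\Delta\to\infty,
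\]
uniformly in $p,q,k,b$. This answers an open question of those authors. Bounds linear in $\Delta$ also hold for neural scoring rules and for rules that use the incumbent. Finally, we prove matching lower bounds for standard rules on integer programs of polynomial size. For the classical linear strong-branching rule on binary programs with $n$ variables, the pseudo-dimension is $\Theta(n)$, where the previous bound was $O(n^2)$, and every learning algorithm needs a number of samples linear in $n$.
\end{abstract}

\section{Introduction}

A branch-and-cut (B\&C) solver for integer programs (IPs) makes three kinds of decisions over and over: it picks an open node, it picks cutting planes, and it picks a way to branch. Each decision is usually made by scoring the candidates and taking the best one. Since the right score depends on the application, it is now common to fit its weights to a \emph{training set} of IPs. A \emph{sample complexity bound} says how many training IPs are needed for the fitted weights to perform as predicted on new IPs from the same source.

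Two kinds of bounds are available. The first kind allows many weights, or even a neural network, but is proportional to the number of nodes in the search tree~\cite{BDSV18,BPSV21,CB25}. The second kind depends only on the depth of the tree, quadratically, but allows just one tunable weight for each type of decision~\cite{BDSV18,BPSV22}. Bounds of the second kind assume that the scores are \emph{path-wise}, meaning that a score at a node is determined by the path leading to it. Balcan et al.~\cite{BPSV22} asked whether a polynomial bound survives when more than two path-wise rules are combined. It was also not known whether the quadratic dependence on depth is necessary. In this paper we settle both questions and find the exact rate.

\subsection{Summary of main contributions}

We work in the tree search model of Balcan et al.~\cite{BPSV22}, recalled in Section~\ref{sec:model}. The tree has depth at most $\Delta$, a node has at most $k$ children, and at most $b$ actions are available at a node. Sample complexity is controlled by the \emph{pseudo-dimension} of the class of cost functions, and the main theorem of~\cite{BPSV22} bounds it by $O(\Delta^2\log k+\Delta\log b)$ when two action scores and two node scores are combined. All logarithms in this paper are base $2$.

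In Section~\ref{sec:tree} we allow $p+1$ action scores and $q+1$ node scores. With
\[
D=p\Delta\log(kb)+2q\Delta\log k,
\]
we show that the pseudo-dimension is always at most $\bigl(1+\frac{5+\log\Delta}{\Delta}\bigr)D$ (Theorem~\ref{thm:main}), and that it can be at least $\bigl(1-\frac4\Delta\bigr)D$ (Theorem~\ref{thm:lower}). So the dependence on depth is linear, each additional rule has a fixed additive price, and the leading constants are exact. The upper bound has a short proof. The earlier analysis refines a partition of the parameter space level by level, and loses a factor equal to the width of the tree at every level. We instead list in advance all the score comparisons that any path could call for. This argument needs no linear structure, so it applies to neural scoring rules. It also extends to scores that are not path-wise because they consult the incumbent (Theorem~\ref{thm:context}).

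A lower bound in an abstract model leaves open whether actual solvers are easier to tune. Section~\ref{sec:bc} contains our most involved construction, which addresses this. We consider binary IPs with $n$ variables and combinations of $p+1$ rules built from strong-branching gains, such as their maximum, minimum, and product. We prove that the pseudo-dimension is $\Theta(p\Delta\log(2n/\Delta))$, which is $\Theta(pn)$ when the depth is unrestricted (Theorem~\ref{thm:ip}). On the IPs that we construct, strong branching reads off the digits of its own parameters, and one chosen digit decides whether the tree has linear or exponential size. Because of this gap, the lower bound applies to every learning algorithm. It shows that minimizing the average capped tree size on the training set uses the optimal number of samples, up to an absolute constant (Theorem~\ref{thm:learning}).

\subsection{Additional related research}

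The learning-theoretic view of algorithm configuration is due to Gupta and Roughgarden~\cite{GR17}, and Balcan et al.~\cite{BDDKSV21} give general tools for it. Balcan, Dick, Sandholm, and Vitercik~\cite{BDSV18} introduced path-wise rules and proved an $O(n^2)$ bound for combining two of them in variable selection. Cheng and Basu~\cite{CB25} give the best bounds we know of for many linear rules and for neural policies. We compare with these results in Section~\ref{sec:comparison}. Counting the outcomes of all tests that an algorithm might perform is a classical technique~\cite{GJ95}, which~\cite{BDSV18,BPSV21,CB25} apply to entire executions of tree search. We apply it to paths, together with the idea from~\cite{BDSV18,BPSV22} of studying the tree built when fathoming is turned off.

Khalife and Lodi~\cite{KL26} prove lower bounds for learning to cut. Theirs come from the VC dimension of the network that chooses the cut, while ours come from the depth of the search and grow with $n$ even for a single parameter. Sakaue and Oki~\cite{SO22} prove upper and lower bounds for learning heuristic functions in graph search. Our lower bounds use \emph{bit extraction}, a technique from the theory of neural networks~\cite{BHLM19}. Similar encodings have been used for clustering~\cite{BNVW17} and hyperparameter tuning~\cite{LNN26}. Sharma~\cite{S26} uses them to prove capacity lower bounds and hardness of empirical tuning for several algorithms; the branch-and-bound construction there relies on a purpose-built, history-dependent node selector.

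The closest predecessor of our IPs is the construction in~\cite[Theorem 3.1]{BDSV18}, based on Jeroslow's infeasible instances~\cite{J74}. There the tree size jumps between constant and exponential at one threshold of the linear rule. We borrow the use of infeasibility to make node selection irrelevant, but we need exponentially many thresholds in a single IP. Further examples of the sensitivity of strong branching appear in~\cite{CB26}.

\section{Main tree search model}\label{sec:model}

This section recalls the model of~\cite{BPSV22}. Our only change is to allow arbitrary families of scoring rules.

\subsection{General model of tree search}

The search maintains a tree $\tree$, which starts as a single root at depth $0$ and records the actions taken at its nodes. It is specified by functions $\actions$, $\children$, and $\fathom$, a node score $\nscore$, and an action score $\ascore$. The following round is repeated until every leaf is fathomed.

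\begin{enumerate}
\item Choose an unfathomed leaf $Q$ with the largest value of $\nscore(\tree,Q)$.
\item If $Q$ has depth $\Delta$ or $\fathom(\tree,Q,\texttt{None})$ holds, fathom $Q$ and end the round.
\item Choose $A\in\actions(\tree,Q)$ with the largest value of $\ascore(\tree,Q,A)$.
\item If $\fathom(\tree,Q,A)$ holds or $\children(\tree,Q,A)$ is empty, fathom $Q$. Otherwise attach the nodes of $\children(\tree,Q,A)$ to $Q$.
\end{enumerate}

Ties between actions are broken by a fixed order, and ties between leaves by a fixed rule that does not involve the parameters. We assume $1\le|\actions(\tree,Q)|\le b$ and $|\children(\tree,Q,A)|\le k$, where $k,b\ge2$ and $\Delta\ge1$.

\begin{definition}[Path-wise functions~\cite{BDSV18,BPSV22}]
Let $\tree_Q$ be the path in $\tree$ from the root to $Q$. A function of $(\tree,Q)$ or of $(\tree,Q,A)$ is \emph{path-wise} if replacing $\tree$ by $\tree_Q$ never changes its value.
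\end{definition}

The functions $\actions$ and $\children$ are path-wise throughout. So are the scores, unless we say otherwise. The function $\fathom$ may depend on the whole tree.

The scores are drawn from families $\{\ascore_\mu\}$ and $\{\nscore_\lambda\}$. The search uses scores only by comparing them, so we measure a family as follows.

\begin{definition}[Comparison dimension]
A \emph{comparison} for a family $\{\score_\theta\}$ is an ordered pair $(X,Y)$ of arguments of the score. Its \emph{outcome} under $\theta$ is $\mathbf 1[\score_\theta(X)\ge\score_\theta(Y)]$. The \emph{comparison dimension} of the family is the VC dimension of the class of maps from comparisons to outcomes, with one map for each $\theta$.
\end{definition}

The main example is the family of convex combinations $\mu_0\score_0+\dots+\mu_p\score_p$ of $p+1$ fixed rules. The functions $(X,Y)\mapsto\score_\mu(X)-\score_\mu(Y)$ lie in a translate of a vector space of dimension at most $p$. The signs of such a class have VC dimension at most $p$~\cite[Theorem 3.5]{AB99}, so the comparison dimension is at most $p$.

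A second example is a ReLU network with $W$ weights and $L$ layers, applied to path-wise features. A comparison is computed by two copies of the network and one more unit. Hence the comparison dimension is $O(WL\log W)$, by the VC dimension bound of that order for ReLU networks~\cite{BHLM19}.

\subsection{Problem formulation}

Roots are drawn independently from an unknown distribution. A cost function is \emph{tree-constant} if its value is determined by the tree that the search builds; the main example is the number of nodes. We write $\cost_{\mu,\lambda}(Q)$ for the cost on root $Q$ with scores $\ascore_\mu$ and $\nscore_\lambda$, and $\cF$ for the class of all the functions $\cost_{\mu,\lambda}$.

Roots $Q_1,\dots,Q_N$ are \emph{shattered} if there are $r_1,\dots,r_N\in\R$ such that $(\mathbf 1[f(Q_i)\ge r_i])_{i\le N}$ takes all $2^N$ values as $f$ ranges over $\cF$. The pseudo-dimension $\pdim(\cF)$ is the largest size of a shattered set. If costs lie in $[0,H]$, then
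\begin{equation}\label{eq:uc}
O\left(\frac{H^2}{\varepsilon^2}\left(\pdim(\cF)+\log\frac1\delta\right)\right)
\end{equation}
samples ensure that, with probability at least $1-\delta$, every $f\in\cF$ has sample average within $\varepsilon$ of its expectation~\cite{LLS01}.

We say that an algorithm \emph{$(\varepsilon,\delta)$-learns} $\cF$ if, for every distribution, with probability at least $1-\delta$ it outputs parameters whose expected cost is within $\varepsilon$ of the infimum. Minimizing the sample average achieves this with a sample of size~\eqref{eq:uc}.

\section{Generalization guarantees for tree search}\label{sec:tree}

We first show that a run of the search is determined by a list of comparisons whose length is singly exponential in $\Delta$. We then count the possible outcomes of that list.

Fix a root $Q$. We define its \emph{potential nodes} recursively, identifying each with the path that leads to it. The root is a potential node. If $Q'$ is a potential node of depth less than $\Delta$ and $A$ is any action available there, then each child that $A$ produces at $Q'$ is a potential node. This is well defined because $\actions$ and $\children$ are path-wise. The potential nodes do not depend on the parameters, and at most $(kb)^t$ of them have depth $t$.

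Since $\ascore_\mu$ is path-wise, $\mu$ selects one action at each potential node of depth less than $\Delta$. The \emph{skeleton} of $\mu$ is the set of potential nodes reached from the root by using selected actions only. It is the tree that would be built if $\fathom$ were always false, and it has at most $2k^\Delta$ nodes.

\begin{lemma}\label{lem:structure}
For each root $Q$ there is a set of at most $b(kb)^\Delta$ action comparisons whose outcomes determine the selected action at every potential node. Given these outcomes, there is a set of at most $4k^{2\Delta}$ node comparisons whose outcomes determine the entire run on $Q$.
\end{lemma}

\begin{proof}
For the first set, take every ordered pair of actions at every potential node of depth less than $\Delta$. The number of such pairs is at most
\[
b^2\sum_{t<\Delta}(kb)^t\le2b^2(kb)^{\Delta-1}\le b(kb)^\Delta.
\]
Their outcomes determine the maximizing actions at each of these nodes, hence the selected actions, hence the skeleton. For the second set, take all ordered pairs of nodes of that skeleton.

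Suppose $(\mu,\lambda)$ and $(\mu',\lambda')$ give the same outcomes on both sets. We claim that after each round the two runs are in the same state, and that their tree is contained in the skeleton. This is true initially. If it is true at the start of a round, then all unfathomed leaves belong to the skeleton. Node scores are path-wise, so the second set determines which leaves have the largest score, and both runs choose the same leaf. Step~2 does not involve the parameters. In Step~3 both runs take the selected action at that leaf. Step~4 does not involve the parameters, and any children it adds belong to the skeleton. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:count}
Let the action scores and node scores have comparison dimensions at most $p$ and $q$, where $s=p+q\ge1$. Suppose the run on each root is determined by the outcomes of a fixed set of at most $M_a$ action comparisons, together with the outcomes of a set of at most $M_n$ node comparisons that may depend on the former outcomes. Let $D'=p\log M_a+q\log M_n$. Then
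\[
\pdim(\cF)\le2D'+6s\qquad\text{and}\qquad\pdim(\cF)\le D'+s\bigl(\log(D'/s+3)+4\bigr).
\]
\end{lemma}

\begin{proof}
Suppose $N$ roots are shattered. We may assume $N\ge s$. By the Sauer--Shelah lemma, a class of VC dimension at most $p$ has at most $(eM/p)^p$ patterns on $M\ge p$ points, where this expression is read as $1$ if $p=0$. So the action comparisons of the $N$ roots have at most $(eNM_a/p)^p$ joint outcomes. For each of these, the node comparisons have at most $(eNM_n/q)^q$ joint outcomes. Together they determine all $N$ costs. Since $(s/p)^p(s/q)^q\le2^s$, we get
\[
2^N\le\left(\frac{eNM_a}{p}\right)^p\left(\frac{eNM_n}{q}\right)^q\le2^{D'}\left(\frac{2eN}{s}\right)^s.
\]
With $x=N/s$ and $y=D'/s$, this reads $x\le y+\log(2ex)$. As $\log(2ex)\le x/2+3$ for all $x>0$, we have $x\le2y+6$. Substituting this back gives $x\le y+\log(4e(y+3))\le y+\log(y+3)+4$.
\end{proof}

We can now prove our main upper bound.

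\begin{theorem}\label{thm:main}
Let the action scores and node scores be path-wise families of comparison dimensions at most $p$ and $q$, for example convex combinations of $p+1$ and $q+1$ path-wise rules. For every tree-constant cost function,
\[
\pdim(\cF)\le\left(1+\frac{5+\log\Delta}{\Delta}\right)D,\qquad\text{where }D=p\Delta\log(kb)+2q\Delta\log k.
\]
In particular, $\pdim(\cF)\le6D$.
\end{theorem}

\begin{proof}
If $p=q=0$, the run does not depend on the parameters and there is nothing to prove. Otherwise Lemma~\ref{lem:structure} lets us apply Lemma~\ref{lem:count} with
\[
D'=D+p\log b+2q\le(1+1/\Delta)D.
\]
Let $z=D/s$. Then $z\ge2\Delta$ and $D'/s+3\le2z+3\le4z$. The function $(\log z+6)/z$ is decreasing for $z\ge2$, so
\[
s\bigl(\log(D'/s+3)+4\bigr)\le D\cdot\frac{\log z+6}{z}\le D\cdot\frac{7+\log\Delta}{2\Delta}.
\]
Adding the two estimates proves the theorem.
\end{proof}

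\subsection{A matching lower bound}

Both terms of $D$ are needed, with exactly the constants shown.

\begin{theorem}\label{thm:lower}
For all $p,q\ge0$, $k,b\ge2$, and $\Delta\ge5$, there is an instance of the model with $p+1$ path-wise action scores and $q+1$ path-wise node scores whose convex combinations satisfy $\pdim(\cF)\ge(1-4/\Delta)D$ when the cost is tree size.
\end{theorem}

\begin{proof}
We use parameters with $\mu_0,\lambda_0>0$. The $p+q$ ratios $\mu_i/\mu_0$ and $\lambda_i/\lambda_0$ with $i\ge1$ can be set to arbitrary nonnegative values, independently of each other. Each root will be devoted to one ratio $\nu$. Below that root we may specify the corresponding scores as affine functions $a+a'\nu$: give rule $0$ the value $a$, rule $i$ the value $a'$, and the other rules the value $0$. Nodes carry all the data mentioned below as labels, so every function except $\fathom$ is path-wise.

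For each ratio we give a finite set $V$ of values with the following property. For every $f:V\to\{0,1\}$, there is a root whose tree size equals a constant plus $f(\nu)$ whenever $\nu\in V$, regardless of the other ratios. Number the elements of $V$ from $0$, and let $f$ range over the $\lfloor\log|V|\rfloor$ lowest bits of this number. The resulting roots, taken over all ratios, are shattered together.

\emph{Action ratios.} Let $R=(kb)^{\Delta-2}$ and $V=\{\frac12,\frac32,\dots,R-\frac12\}$. Let $\fathom$ always be false, so that node selection does not affect the final tree. Label the root with the interval $[0,R)$. A node of depth less than $\Delta-2$ with label $[a,a+L)$ has actions $j=0,\dots,b-1$, with scores
\[
\sum_{i=1}^{j}(\nu-a-iL/b).
\]
Action $j$ produces $k$ children, whose labels divide $[a+jL/b,\,a+(j+1)L/b)$ into equal parts. If the label of a node contains $\nu$, then the unique best action is the one whose subinterval contains $\nu$. Thus there are $k^{\Delta-2}$ nodes at depth $\Delta-2$, their labels are disjoint unit intervals with integer endpoints, and one of the labels contains $\nu$.

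A node at depth $\Delta-2$ with label $[a,a+1)$ has two actions, with scores $0$ and $\nu-a$. Each produces one child, which records the choice. That child has two actions, with scores $0$ and $a+1-\nu$. It gets one child if the second action was taken both times and $f(a+\frac12)=1$, and no children otherwise. So the number of nodes at depth $\Delta$ is $f(\nu)$, and the number of other nodes is constant. Here $\lfloor\log|V|\rfloor\ge(\Delta-4)\log(kb)$.

\emph{Node ratios.} Let $m=\lfloor k^{\Delta-1}/2\rfloor$ and
\[
V=\{im+j+\tfrac12:\ 0\le i\le m-1,\ 0\le j\le m-2\}.
\]
Every node has a single action. Nodes of depth less than $\Delta-1$ have $k$ children and score $m^2$. At depth $\Delta-1$, designate distinct nodes $X_0,\dots,X_{m-1},Y_0,\dots,Y_{m-1}$. Give $X_{i'}$ the score $i'm$ and $Y_{j'}$ the score $\nu-j'$. Each designated node gets one child unless it is fathomed. All remaining nodes have score $0$ and no children. Let $c$ be the number of nodes $Y_{j'}$ that have a child in the current tree. The function $\fathom$ is true at $X_{i'}$ unless $1\le c\le m-1$ and $f(i'm+c-\frac12)=1$. It is false at all other nodes.

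Let $\nu=im+j+\frac12\in V$. All nodes of depth $\Delta-1$ are created before any of them is chosen, so the designated nodes are chosen in decreasing order of score. When $X_{i'}$ is chosen, $c$ is therefore the number of $j'$ with $\nu-j'>i'm$. This number is $0$ if $i'>i$, is $j+1$ if $i'=i$, and is $m$ if $i'<i$. So $X_i$ gets a child exactly when $f(\nu)=1$, and no other $X_{i'}$ gets one. The tree size is a constant plus $f(\nu)$. Since $m-1\ge k^{\Delta-1}/4$, we have $\lfloor\log|V|\rfloor\ge2(\Delta-1)\log k-5\ge2(\Delta-4)\log k$.

Summing over the $p+q$ ratios completes the proof.
\end{proof}

In the two-parameter setting of~\cite{BPSV22}, the worst-case pseudo-dimension is therefore $(1\pm o(1))\Delta\log(k^3b)$.

\subsection{Multiple actions}\label{sec:multiple}

Suppose $d$ actions of different types are chosen in turn at each node. The $i$th is chosen from at most $b_i$ candidates, using a convex combination of $p_i+1$ path-wise rules. Its candidates and scores may depend on the earlier choices at that node. Then Theorem~\ref{thm:main} holds with $b=b_1\cdots b_d$ and $p=p_1+\dots+p_d$.

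To see this, define potential nodes using complete sequences of $d$ choices, of which there are at most $b$ per node. A comparison at a node involves two distinct actions of one type that follow the same earlier choices. Extend each to a complete sequence in some fixed way. The comparison can be recovered from the first position where the two sequences differ, so there are at most $b^2$ comparisons per node and Lemma~\ref{lem:structure} still holds. The score differences in these comparisons are affine in the $p$ free weights, so their outcomes have VC dimension at most $p$, as Lemma~\ref{lem:count} requires.

\subsection{Scores that are not path-wise}

Solvers also use information found elsewhere in the tree. We say that the scores have \emph{$S$ contexts} if they depend on $\tree$ only through $\tree_Q$ and a value $\sigma(\tree)$. Here the function $\sigma$ does not involve the parameters, and for each root it takes at most $S$ values over all runs.

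\begin{theorem}\label{thm:context}
If the action scores and node scores have comparison dimensions at most $p$ and $q$ and have $S$ contexts, then $\pdim(\cF)=O\bigl((p+q)(\Delta\log(kb)+\log S)\bigr)$ for every tree-constant cost function. The same holds in the setting of Section~\ref{sec:multiple}.
\end{theorem}

\begin{proof}
Every node in every run is a potential node. As a function of $\mu$, the outcome of a comparison made in Step~3 is specified by a context, a potential node, and two actions. As a function of $\lambda$, the outcome of a comparison made in Step~1 is specified by a context and two potential nodes. Keep one comparison for each specification that occurs in some run. By induction on rounds, the outcomes of these comparisons determine the run. Now apply Lemma~\ref{lem:count} with $M_a=Sb(kb)^\Delta$ and $M_n=4S(kb)^{2\Delta}$.
\end{proof}

Proposition~\ref{prop:context} in the appendix shows that the $\log S$ term cannot be dropped. In particular, for unrestricted scores the pseudo-dimension can be exponential in $\Delta$.

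\section{Branch-and-cut for integer programming}\label{sec:bc}

We now take the root to be an IP with $n$ variables and objective vector $\mathbf c$, and we set $k=2$. A node is fathomed when its LP relaxation is infeasible, when its LP solution is integral, or when it cannot improve on the incumbent.

\subsection{Branching}

In this subsection the variables are binary and there are no cuts. An action chooses an unfixed variable, and the two children fix it to $0$ and to $1$. The candidates may be all unfixed variables or only those that are fractional in the LP solution; our results hold in both cases. Ties go to the lowest index. We assume $\Delta\le n$, where $\Delta=n$ means that the depth is unrestricted.

\subsubsection{An upper bound for binary programs}

The usual branching rules depend on which values have been fixed, and not on the order in which they were fixed. This reduces the number of comparisons further.

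\begin{theorem}\label{thm:binary}
In the setting of Theorem~\ref{thm:main}, suppose each branching score depends only on the IP, the partial assignment at the node, and the candidate variable. Then $\pdim(\cF)=O(p\Delta\log(2n/\Delta)+q\Delta)$.
\end{theorem}

\begin{proof}
There are at most $\sum_{t\le\Delta}\binom nt2^t\le(2en/\Delta)^\Delta$ partial assignments to at most $\Delta$ variables. So the first set in Lemma~\ref{lem:structure} can be replaced by one of size at most $M_a=n^2(2en/\Delta)^\Delta$. Since $n\le(2n/\Delta)^\Delta$, we have $\log M_a=O(\Delta\log(2n/\Delta))$. Apply Lemma~\ref{lem:count} with $M_n=4^{\Delta+1}$.
\end{proof}

\subsubsection{A matching lower bound for strong branching}

The two \emph{gains} of a variable at a node are the amounts by which the LP value worsens when the variable is fixed to $0$ and to $1$. The gain of a feasible child is at most $\|\mathbf c\|_1$. Following~\cite{BDSV18}, we let the gain of an infeasible child be a number $\Gamma>\|\mathbf c\|_1$. The \emph{gain pair} of the variable is $(u,v)$, where $u$ is the smaller gain and $v$ the larger. A \emph{gain rule} gives the variable a score $\varphi(u,v)$.

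\begin{definition}\label{def:regular}
Gain rules $\varphi_0,\dots,\varphi_p$, with $p\ge1$, are \emph{regular} if:
\begin{enumerate}
\item $\varphi_0(u,v)=v$;
\item $\varphi_i(u,v)<\varphi_i(u',v')$ for every $i$ whenever $u<u'$ and $v<v'$; and
\item on some nonempty open set $\cW\subseteq\{0<u<v\}$, the rules are twice continuously differentiable and the functions $\partial_u\varphi_1,\dots,\partial_u\varphi_p$ are linearly independent.
\end{enumerate}
\end{definition}

The rules $v,u$ are regular, and their convex combinations form the classical linear rule~\cite{LS99}. The rules $v,u,uv$, which include the product of the gains, are also regular. More generally, so is $v$ together with any distinct monomials $u^iv^j$ with $i\ge1$ and $j\ge0$.

For $\nu\in[0,\infty)^p$, let $\Phi_\nu=\varphi_0+\sum_{i\ge1}\nu_i\varphi_i$. This is a positive multiple of a convex combination of the rules. Our IPs will measure the rate at which $\Phi_\nu$ trades one gain against the other. The next lemma, proved in the appendix, says that $p$ such rates can be set independently.

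\begin{lemma}\label{lem:slopes}
For regular rules there are rational points $P_1,\dots,P_p\in\cW$, rationals $\alpha_1,\dots,\alpha_p\ge0$ and $\beta>0$, and a compact set $K\subset(0,\infty)^p$ with the following properties. We have $\partial_v\Phi_\nu(P_r)\ge1$ for all $\nu\in K$ and $r\in[p]$. Moreover, the vector with coordinates
\[
\rho_r(\nu)=\frac{\partial_u\Phi_\nu(P_r)}{\partial_v\Phi_\nu(P_r)}
\]
takes every value in $\prod_r[\alpha_r,\alpha_r+\beta]$ as $\nu$ ranges over $K$.
\end{lemma}

The following lemma is the core of the lower bound.

\begin{lemma}\label{lem:ip}
Fix regular rules and integers $T\ge1$ and $B\ge2$. There are binary IPs $Q_{r,t,J}$, indexed by $r\in[p]$, $t\in[T]$, and $J\subseteq\{0,\dots,B-1\}$, and functions $d_{r,t}(\mu)\in\{0,\dots,B-1\}$, with the following properties.
\begin{enumerate}
\item[(a)] Each IP has at most $20TB$ variables and $O(TB)$ constraints. Its coefficients are rationals with $O(T\log B)$ bits, up to an additive constant depending on the rules.
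\item[(b)] For every convex combination $\mu$ of the rules and every node-selection policy, the tree built on $Q_{r,t,J}$ has depth at most $3T+1$. It has $4T+7$ nodes if $d_{r,t}(\mu)\in J$, and $4T+4^{T+1}-1$ nodes otherwise.
\item[(c)] The array $(d_{r,t}(\mu))_{r,t}$ takes every value in $\{0,\dots,B-1\}^{p\times T}$.
\end{enumerate}
\end{lemma}

The IP has $T$ \emph{stages} of $B$ variables each. The search branches on one variable from each stage, and the index of that variable is the next base-$B$ digit of a rescaling of $\rho_r$. Fixing that variable to $1$ shifts the gains in the next stage, so that they test the following digit. A variable $w$ ends the search immediately in every subtree that we want to be small. Elsewhere, $2T$ further variables force a large subtree.

\begin{proof}
\emph{Step 1: the gains.} Fix $r$, and write $P_r=(u,v)$ and $\alpha=\alpha_r$. Choose a rational $\gamma$ with $0<\gamma<\min\{u,v-u\}$ such that $[u,u+\gamma]\times[v,v+\gamma]\subset\cW$. Let $\eta_t=\beta B^{-t}$. For $t\in[T]$, $0\le j<B$, and $\theta\in[0,\alpha+\beta B]$, define
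\[
a_{t,j}=T+1-t+j,\qquad e_{t,j}(\theta)=\beta B(T+1-t)+(B-j)\theta-\eta_t\frac{j(j+1)}2.
\]
We have $0\le\eta_tj(j+1)/2<\beta B/2$. So both quantities are positive, and both strictly decrease in $t$ when $j$ and $\theta$ are fixed. Both are at most $E=T+B+\beta BT+B(\alpha+\beta B)$.

By Taylor's theorem and compactness, there is a constant $C>0$, independent of $T$ and $B$, such that
\begin{equation}\label{eq:taylor}
\Bigl|\Phi_\nu(u+\omega a,v+\omega e)-\Phi_\nu(u,v)-\omega\,\partial_v\Phi_\nu(u,v)\,\bigl(\rho_r(\nu)a+e\bigr)\Bigr|\le C\omega^2E^2
\end{equation}
whenever $\nu\in K$, $a,e\in[0,E]$, and $0<\omega\le\gamma/E$. Let $\omega\le1$ be the largest power of two with $\omega E\le\gamma$ and $C\omega E^2<\eta_T/4$. Put
\[
U_{t,j}=u+\omega a_{t,j},\qquad V_{t,j}(\theta)=v+\omega e_{t,j}(\theta),\qquad Z=v+\gamma.
\]
Then $V_{t,j}$ is an increasing affine function of $\theta$, and
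\begin{equation}\label{eq:order}
u<U_{t,j}\le u+\gamma<v<V_{t,j}(\theta)\le Z.
\end{equation}

\emph{Step 2: the program.} We describe $Q_{r,t^*,J}$ first as a mixed program. Its binary variables, which we call \emph{primary}, are $x_{t,j}$ for $t\in[T]$ and $0\le j<B$, $y_i$ for $i\in[2T]$, and $w$. Each primary variable $\xi$ has two continuous \emph{indicators} $\xi^+,\xi^-\in[0,1]$. Each stage has a continuous variable $z_t\in[0,Z]$. We use the abbreviation
\[
\theta_t=\alpha+\sum_{\tau<t}\eta_\tau\sum_j j\,x^+_{\tau,j},
\]
which always lies in $[0,\alpha+\beta B]$. The program minimizes $\sum_tz_t+\sum_i(uy_i^++vy_i^-)$ subject to
\begin{align}
&\xi^+\ge2\xi-1,\quad\xi^-\ge1-2\xi&&\text{for all primary }\xi,\label{c:ind}\\
&z_t\ge U_{t,j}\,x^+_{t,j},\quad z_t\ge V_{t,j}(\theta_t)-Z(1-x^-_{t,j})&&\text{for all }t,j,\label{c:z}\\
&x^-_{t,j}+w^++w^-\le1&&\text{for all }t,j,\label{c:down}\\
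&x^+_{t^*,j}+y_i^++y_i^-+w^++w^-\le2&&\text{for all }j\in J\text{ and all }i,\label{c:test}\\
&\textstyle\sum_i(y_i^++y_i^-)+w^++w^-\le2T.\label{c:end}
\end{align}
All of these constraints are linear.

To obtain a binary IP, replace each continuous variable with range $[0,M]$ by $M(g_1+g_2+g_3-1)$, where $g_1,g_2,g_3$ are new \emph{auxiliary} binary variables constrained by $1\le g_1+g_2+g_3\le2$. In the LP relaxation this expression ranges over all of $[0,M]$, even after any one of the three variables is fixed to $0$ or to $1$. So at a node where only primary variables are fixed, the LP value equals that of the mixed program, and every auxiliary variable has gain pair $(0,0)$. The number of variables is $7(TB+2T+1)+3T\le20TB$. Part~(a) now follows from the list of constraints and the choice of $\omega$.

By \eqref{c:ind} and \eqref{c:end}, the IP has no integer solution. Thus $\fathom$ holds only at nodes whose LP is infeasible, and the tree does not depend on node selection.

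\emph{Step 3: the LP values.} Consider a node where only primary variables are fixed. By \eqref{c:ind}, $\xi^+=1$ if $\xi$ is fixed to $1$, and $\xi^-=1$ if $\xi$ is fixed to $0$. Setting each unfixed primary variable to $\frac12$ allows all other indicators to be $0$. Raising an indicator can only tighten \eqref{c:z}--\eqref{c:end} and increase the objective. So feasibility and the LP value can be read off from these smallest indicator values.

Call the node \emph{marked} if at least one of the following holds:
\begin{itemize}
\item some $x_{t,j}$ is fixed to $0$;
\item some $x_{t^*,j}$ with $j\in J$ is fixed to $1$, and some $y_i$ is fixed;
\item every $y_i$ is fixed.
\end{itemize}
By \eqref{eq:order}, constraint \eqref{c:z} can always be satisfied. By \eqref{c:down}--\eqref{c:end}, the LP is therefore infeasible exactly when the node is marked and $w$ is fixed. When it is feasible, its value is
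\begin{equation}\label{eq:value}
\sum_tz_t^*+u\cdot\#\{i:y_i\text{ is fixed to }1\}+v\cdot\#\{i:y_i\text{ is fixed to }0\}.
\end{equation}
Here $z_t^*$ is the largest of $0$, the numbers $U_{t,j}$ with $x_{t,j}$ fixed to $1$, and the numbers $V_{t,j}(\theta_t)$ with $x_{t,j}$ fixed to $0$.

\emph{Step 4: the tree.} Fix any convex combination $\mu$. Say that one gain pair \emph{dominates} another if it is strictly larger in both coordinates. By regularity, it then has a strictly larger score. In each case below, the unfixed variables of largest score have two positive gains. They are therefore fractional in every optimal LP solution, and it does not matter which of the two candidate sets is used.

At a marked node where $w$ is unfixed, $w$ has gain pair $(\Gamma,\Gamma)$. Every other unfixed variable has two feasible children, so its pair is dominated. The search branches on $w$, and the subtree of this node has three nodes.

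Next let $1\le t\le T+1$. Consider an unmarked node where $x_{1,d_1},\dots,x_{t-1,d_{t-1}}$ are fixed to $1$, some of the $y_i$ may be fixed, and nothing else is fixed. Put $\theta=\alpha+\sum_{\tau<t}\eta_\tau d_\tau$. By \eqref{eq:order} and \eqref{eq:value}, the unfixed variables have the following gains.
\begin{itemize}
\item A variable $x_{\tau,j}$ with $\tau\ge t$ has gain pair $(U_{\tau,j},V_{\tau,j}(\theta))$.
\item A variable $y_i$ has gain pair $(u,v)$.
\item A variable $x_{\tau,j}$ with $\tau<t$ has gains $\max\{0,U_{\tau,j}-U_{\tau,d_\tau}\}\le\gamma<u$ and $V_{\tau,j}(\theta_\tau)-U_{\tau,d_\tau}\le v+\gamma-u<v$. Its pair is dominated by $(u,v)$.
\item The variable $w$ and the auxiliary variables have gain pair $(0,0)$.
\end{itemize}

Suppose $t\le T$. The pair of $x_{t,j}$ dominates $(u,v)$, and it dominates the pair of $x_{\tau,j}$ for every $\tau>t$. So the search branches on some $x_{t,d_t}$. The gain pairs in stage $t$ do not involve $t^*$ or $J$. Starting from the root, we can thus define $d_{r,t}(\mu)=d_t$ inductively. The child with $x_{t,d_t}=0$ is marked, and the child with $x_{t,d_t}=1$ has the above form with $t+1$ in place of $t$. The $T$ stages contribute $4T$ nodes, apart from the subtree of the node $Q'$ at which all of $x_{1,d_1},\dots,x_{T,d_T}$ have just been fixed to $1$.

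At the unmarked nodes of that subtree we have $t=T+1$, so the search branches on some $y_i$. If $d_{t^*}\in J$, both children of $Q'$ are marked and the subtree has $7$ nodes. Otherwise a node in the subtree is marked only once all $2T$ variables $y_i$ are fixed. The subtree is then a complete binary tree of depth $2T+1$, with $4^{T+1}-1$ nodes. This proves~(b).

\emph{Step 5: the digits.} Let $(d^*_{r,t})$ be any array of digits. By Lemma~\ref{lem:slopes}, some $\nu\in K$ satisfies
\[
\rho_r(\nu)=\alpha_r+\sum_{t=1}^T\eta_td^*_{r,t}+\frac{\eta_T}2\qquad\text{for all }r\in[p].
\]
Let $\mu$ be proportional to $(1,\nu)$. Fix $r$, write $\rho=\rho_r(\nu)$, and suppose inductively that the digits chosen before stage $t$ are the prescribed ones. With $\theta$ as in Step~4 and $d=d^*_{r,t}$, the identity $\sum_{\tau=t+1}^T(B-1)\eta_\tau=\eta_t-\eta_T$ gives
\[
\eta_td+\frac{\eta_T}2\le\rho-\theta\le\eta_t(d+1)-\frac{\eta_T}2.
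\]
Let $L(j)=\rho a_{t,j}+e_{t,j}(\theta)$. Then $L(j)-L(j-1)=\rho-\theta-\eta_tj$. This is at least $\eta_T/2$ for $j\le d$, and at most $-\eta_T/2$ for $j>d$. Hence $L(d)\ge L(j)+\eta_T/2$ for all $j\ne d$. By \eqref{eq:taylor} and $\partial_v\Phi_\nu(u,v)\ge1$, the value of $\Phi_\nu$ for $x_{t,d}$ exceeds its value for $x_{t,j}$ by at least $\omega\eta_T/2-2C\omega^2E^2>0$. So $d_{r,t}(\mu)=d$, which proves~(c).
\end{proof}

\begin{theorem}\label{thm:ip}
Let $40\le\Delta\le n$. Fix $p+1$ regular gain rules and any path-wise node score. Let $\cF$ be the class of tree sizes given by convex combinations of these rules on binary IPs with $n$ variables. Then
\[
\pdim(\cF)=\Theta\bigl(p\Delta\log(2n/\Delta)\bigr),
\]
with absolute constants. In particular, the linear rule with unrestricted depth has pseudo-dimension $\Theta(n)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:binary} with $q=0$. For the lower bound, let $T=\lfloor\Delta/40\rfloor$ and let $B$ be the largest power of two that is at most $n/(20T)$. Then $T\ge\Delta/80$ and $B\ge\max\{2,n/\Delta\}$. Take the IPs of Lemma~\ref{lem:ip} and pad them to $n$ variables with unused variables. These have gain pair $(0,0)$ and are never chosen. Since $3T+1\le\Delta$, the depth limit has no effect.

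For $i\in[\log B]$ and $\ell\in\{0,1\}$, let $J(i,\ell)$ be the set of digits whose $i$th bit is $\ell$. By parts (b) and (c) of the lemma, the IPs $Q_{r,t,J(i,0)}$ are shattered. Their number is
\[
pT\log B\ge\frac{p\Delta\log(2n/\Delta)}{160}.\qedhere
\]
\end{proof}

For real-valued costs, a large pseudo-dimension need not make learning hard. Here it does, because the two tree sizes in Lemma~\ref{lem:ip} are far apart. As in~\cite{BDSV18}, we cap the cost at a value $\kappa$.

\begin{theorem}\label{thm:learning}
In the setting of Theorem~\ref{thm:ip}, let the cost be the smaller of the tree size and $\kappa$, where $\Delta\le\kappa\le2^{\Delta/20}$. For $0<\varepsilon<\kappa/128$ and $0<\delta<1/64$, the smallest number of samples with which any algorithm $(\varepsilon,\delta)$-learns the class is
\[
\Theta\left(\frac{\kappa^2}{\varepsilon^2}\left(p\Delta\log\frac{2n}\Delta+\log\frac1\delta\right)\right).
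\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:uc} and Theorem~\ref{thm:binary}. For the lower bound we use the following classical fact~\cite[Theorem 5.2]{AB99}. For $\varepsilon',\delta<1/64$, agnostically learning a class of binary classifiers of VC dimension $N\ge1$ to excess error $\varepsilon'$ with probability $1-\delta$ requires $\Omega((N+\log(1/\delta))/\varepsilon'^2)$ samples.

Keep the notation of the previous proof, and let $\mathcal X=[p]\times[T]\times[\log B]$. Each $\mu$ defines a classifier $h_\mu$ on $\mathcal X$, which maps $(r,t,i)$ to the $i$th bit of $d_{r,t}(\mu)$. By Lemma~\ref{lem:ip}(c), every classifier on $\mathcal X$ arises in this way. Let $c_0=4T+7$. Since $c_0\le\Delta/2\le\kappa/2$ and $4^{T+1}\ge2^{\Delta/20}\ge\kappa$, Lemma~\ref{lem:ip}(b) gives
\[
\cost_\mu\bigl(Q_{r,t,J(i,\ell)}\bigr)=c_0+(\kappa-c_0)\cdot\mathbf 1[h_\mu(r,t,i)\ne\ell]\qquad\text{for every }\mu.
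\]
Given labeled examples $((r,t,i),\ell)$, pass the IPs $Q_{r,t,J(i,\ell)}$ to an $(\varepsilon,\delta)$-learner, and return $h_\mu$ for the $\mu$ that it outputs. With probability at least $1-\delta$, this classifier has excess error at most $2\varepsilon/\kappa$. The fact above, with $N=|\mathcal X|=pT\log B$, completes the proof.
\end{proof}

\subsection{Cutting planes}

Let $\Delta=O(n)$. Suppose that an action adds $\ell$ Chv\'atal--Gomory cuts from the simplex tableau, and that the IP has $m$ constraints. Balcan et al.~\cite{BPSV22} show that $\log b=O(\ell\log(m+n\ell))$, and obtain the bound $O(n^2+n\ell\log(m+n\ell))$ for $p=q=1$. Theorem~\ref{thm:main} gives $O(pn\ell\log(m+n\ell)+qn)$ for all $p$ and $q$.

One standard cut score, the directed cutoff distance, measures a cut along the direction from the LP solution to the incumbent. The incumbent may have been found in another part of the tree, so this score is in general not path-wise if the incumbent changes during the run. Theorem~\ref{thm:context} covers this case. Suppose that every incumbent, apart from an optional initial one, is determined by the path to the node where it was found and by the actions taken there. This is true of integral LP solutions and of solutions from deterministic path-wise heuristics. Taking the incumbent as the context gives $\log S=O(\Delta\log(kb))$, so the pseudo-dimension is still $O((p+q)\Delta\log(kb))$.

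\subsection{Improved bounds for branch-and-cut}

Combining this observation with Section~\ref{sec:multiple} and Theorem~\ref{thm:context}, we can tune all three components together.

\begin{theorem}\label{thm:bc}
Suppose B\&C has at most $b_1$ branching actions and $b_2$ cutting actions at each node. Let branching, cut selection, and node selection be governed by convex combinations of scoring rules, with $s$ rules in total. Each rule may depend on the path and on the incumbent, where incumbents arise as described above. Then $\pdim(\cF)=O(s\Delta\log(b_1+b_2))$ for every tree-constant cost function.
\end{theorem}

\subsubsection{Comparison to existing bounds}\label{sec:comparison}

Table~\ref{tab:comparison} lists the earlier bounds next to ours. For linear scores, Cheng and Basu~\cite{CB25} sharpen~\cite{BPSV21} and prove the bound $O(W\kappa\sum_i\log b_i)$. Here $W$ is the number of weights, $\kappa$ bounds the number of rounds, and $b_i$ bounds the number of candidates in a decision of type $i$. Their bound for ReLU policies is also proportional to $\kappa$. These results need no path-wise assumption, but $\kappa$ can be of order $k^\Delta$. For ReLU policies on path-wise features, Theorem~\ref{thm:main} gives $O(WL\log W\cdot\Delta\log(kb))$.

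When $\log b=\Omega(\Delta\log k)$, as for branching on arbitrary subsets of the variables, the two-parameter bound of~\cite{BPSV22} already has the same order as ours. In that regime our contribution is the extension to many rules, the exact constant, and the lower bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting&Earlier bound&This paper\\
\midrule
Tree search, $p=q=1$&$O(\Delta^2\log k+\Delta\log b)$~\cite{BPSV22}&$(1\pm o(1))\Delta\log(k^3b)$\\
Tree search, any $p,q$&$O((p+q)\kappa\log(\kappa kb))$~\cite{CB25}&$(1\pm o(1))D$\\
Binary IPs, linear rule&$O(n^2)$~\cite{BDSV18}&$\Theta(n)$\\
Binary IPs, $p+1$ regular rules&$O(p\kappa\log n)$~\cite{CB25}&$\Theta(pn)$\\
B\&C, two rules per decision&$O(n^2+n\log(b_1+b_2))$~\cite{BPSV22}&$O(n\log(b_1+b_2))$\\
\bottomrule
\end{tabular}
\caption{Pseudo-dimension bounds for path-wise rules. The first two rows give the worst case over instances of the model. The next two take $\Delta=n$, and the last takes $\Delta=O(n)$.}
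\label{tab:comparison}
\end{table}

\section{Conclusions and future research}

We determined the worst-case pseudo-dimension of tree search with path-wise scoring rules, up to lower-order terms and for any number of rules. For strong branching on binary IPs, we also determined the sample complexity of learning up to an absolute constant.

Several questions remain. Our lower bounds on actual IPs concern branching, and it would be interesting to have counterparts for standard cut scores and node scores. Pseudocosts aggregate information from the whole tree, and we do not know whether they admit a bound polynomial in the depth. Our hard IPs use coefficients with $O(n)$ bits, and it is open how far the bounds improve on structured classes such as set covering. Finally, we have not addressed the question from~\cite{BPSV22} about scoring rules over infinite action sets.

\appendix

\section{Analysis of regular gain rules}

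\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
By the second condition of Definition~\ref{def:regular}, each $\varphi_i$ has a nonnegative derivative on $\cW$ in every direction with two positive coordinates. Taking limits of such directions gives $\partial_u\varphi_i\ge0$ and $\partial_v\varphi_i\ge0$. Hence $\partial_u\Phi_\nu\ge0$ and $\partial_v\Phi_\nu\ge1$ on $\cW$ for all $\nu\ge0$.

By the third condition, the vectors $(\partial_u\varphi_i(P))_{i\in[p]}$ with $P\in\cW$ span $\R^p$. So there are points $P_1,\dots,P_p\in\cW$ for which the matrix $G=(\partial_u\varphi_i(P_r))_{r,i}$ is invertible. By continuity we may take them to be rational. Now
\[
\rho_r(\nu)=\frac{\sum_{i\ge1}\nu_i\,\partial_u\varphi_i(P_r)}{1+\sum_{i\ge1}\nu_i\,\partial_v\varphi_i(P_r)}.
\]
The map $\rho=(\rho_1,\dots,\rho_p)$ is smooth near $0$, and its Jacobian at $0$ is $G$. The Jacobian is therefore invertible at some $\nu^0\in(0,\infty)^p$. Let $K\subset(0,\infty)^p$ be a closed ball of positive radius centered at $\nu^0$. By the inverse function theorem, $\rho(K)$ contains a neighborhood of $\rho(\nu^0)$. It thus contains a cube $\prod_r[\alpha_r,\alpha_r+\beta]$ with rational corners and $\beta>0$. Since $\rho\ge0$ on $K$, every $\alpha_r$ is nonnegative.
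\end{proof}

\section{Scores that are not path-wise}

\begin{proposition}\label{prop:context}
For every $p\ge1$ and $1\le L\le k^{\Delta-1}$, there is an instance of the model with $b=2$, a fixed node score, and $p+1$ action scores with $S\le2^{L+1}$ contexts, for which tree size has pseudo-dimension at least $pL$.
\end{proposition}

\begin{proof}
We build one root for each pair $(i,t^*)\in[p]\times[L]$. As in the proof of Theorem~\ref{thm:lower}, action scores below this root are affine functions of $\nu=\mu_i/\mu_0$. The function $\fathom$ is always false. The search first builds a complete $k$-ary tree of depth $\Delta-1$, and then visits $L$ designated leaves in a fixed order; a fixed node score enforces this. The other leaves have no children.

Each designated leaf has actions $0$ and $1$. The context is the string of actions taken so far at designated leaves, so there are fewer than $2^{L+1}$ contexts. At the $t$th designated leaf, in context $d_1\cdots d_{t-1}$, action $0$ has score $0$ and action $1$ has score $\nu-\sum_{\tau<t}d_\tau2^{-\tau}-2^{-t}$. Action $1$ at the $t^*$th leaf produces two children, and every other action at a designated leaf produces one.

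If $\nu=\sum_{t\le L}d_t2^{-t}+2^{-L-1}$ with $d_t\in\{0,1\}$, then by induction action $d_t$ is taken at the $t$th leaf. The tree size is thus a constant plus $d_{t^*}$. The $p$ ratios can be set independently, so the $pL$ roots are shattered.
\end{proof}

\end{document}
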